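# On the Optimal Size and Depth of Spiking Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spiking neural networks (SNNs) map spike trains to spike trains. Hundrieser, Tuchel, Kong and Schmidt-Hieber proved that feedforward integrate-and-fire networks represent all finite and all Markovian functions of this kind exactly, but their upper and lower bounds on the network size do not match. For one input, we determine the optimal order of neurons, weights and layers for every length, sparsity and positive memory coefficient. One architecture attains all three. Any leak forces depth $\log_2m+O(1)$ for functions of $m$ spikes, whereas bounded depth suffices without leak. For several inputs, we determine the optimal size once the sparsity exceeds a small polynomial in the dimension and the memory. The dependence of the neuron count on the sparsity drops from linear to a square root. Without sparsity, we also find the leading constant for leaky networks: an arbitrary function of $M$ spike patterns requires $(1+o(1))\sqrt{8M/\log_2M}$ neurons.

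## 1 Introduction

Neuromorphic hardware computes with neurons that communicate through spikes. Each neuron and each synapse takes up space on the chip. It is therefore natural to ask how many of them a given computation requires.

Hundrieser, Tuchel, Kong and Schmidt-Hieber [HTKS] studied this question for feedforward SNNs that must produce the correct output for every timing of the input spikes. Their universal representation theorems cover single-input functions that are finite or periodic with length $m$, and $d$-input functions that depend on the last $m$ spike times. A sparsity parameter $r$ limits the number of patterns that trigger an output spike.

Their upper and lower bounds differ by a logarithmic factor for dense single-input functions, and by polynomial factors for sparse ones. For multiple inputs, the two bounds on the number of neurons are quadratically apart, and the authors suggest that their upper bound can be lowered. We sharpen both theorems in the same model.

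### 1.1 Contributions: Optimal Size of SNNs

Let $M$ be the number of possible patterns, so that $M=m$ for one input and $M=\sum_{k=1}^m(2^d-1)^k$ in general. Our bounds are expressed through

$$K=K(M,r):=\frac{\bar r\,\log(2M/\bar r)}{\log M},\qquad \bar r:=\min(r,M).\tag{1.1}$$

Up to a constant, $K$ is the number of words of $\log M$ bits needed to specify at most $r$ of the $M$ patterns. For leaky neurons, the results compare as follows.

| | Upper bound in [HTKS] | Lower bound in [HTKS] | This paper |
|---|---|---|---|
| One input, neurons | $O(\sqrt m)$ | $\Omega(\sqrt{r/\log m})$ | $\Theta(\log m+\sqrt K)$ |
| One input, weights | $O(\sqrt m+r)$ | $\Omega(r/\log m)$ | $\Theta(\log m+K)$ |
| One input, depth | $O(\log m)$ | two hidden layers | $\log m+O(1)$, optimal |
| $d\ge2$ inputs, neurons | $O(dm^2+r)$ | $\Omega(\sqrt{\bar r/(dm)})$ | $\Theta(\sqrt K)$ |
| $d\ge2$ inputs, weights | $O(dm^2r)$ | $\Omega(\bar r/(dm))$ | $\Theta(K)$ |

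- **Optimal single-input representation.** The first three rows hold for all $m\ge2$ and $r\in[m]$, and they are attained simultaneously. Without leak, the terms $\log m$ are replaced by constants (Theorems 3.1 and 3.2).
- **Optimal multiple-input representation.** The last two rows hold for $r\ge(dm\log 2m)^2$, while $r$ ranges up to $2^{dm}$ (Theorems 3.3 and 3.4). For smaller $r$, our upper bounds are at least as good as those of [HTKS], but we do not determine the optimal size.
- **The leading constant.** Without sparsity, the optimal number of leaky neurons is asymptotic to $\sqrt{8M/\log M}$ (Theorem 3.5).

### 1.2 Related Work on Spiking and Threshold Networks

The closest work is [HTKS]. From there we take the model, the use of even weights for logical operations, the neuron that keeps every second spike, the latch with weights $1,1,-1$, and the reset mechanism. Our counting argument refines theirs. Other work on the expressiveness of SNNs, such as [Ma, DP], uses different neuron models or coding schemes.

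Networks without memory are threshold circuits. Nechiporuk [Ne] and Lupanov [Lu2] showed that the hardest Boolean functions of $n$ variables need $(2+o(1))\sqrt{2^n/n}$ threshold gates when connections may skip layers. Two ideas in Section 4.3 come from this line of work: one layer selects the thresholds of the next, and short blocks of a truth table are grouped by their pattern (see also [Lu1]).

Threshold networks can memorize $r$ well-separated points with $\sqrt r$ neurons, up to logarithmic factors [Ve, RSPK]. The construction in [RSPK] compresses its inputs by random linear maps, as we do in Section 5.2. Memorization prescribes the output only on the sample, whereas here every output is prescribed.

Timers and counters with logarithmically many neurons are known for synchronous networks with feedback [HP, LW]. Our networks have no feedback, no control over the spike times and no connections that skip layers. Merely forwarding the digits of a binary counter then takes order $\log^2m$ neurons. We avoid this by sending the carry signals through one neuron per layer, at different times.

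### 1.3 Notation

We write $[n]=\{1,\dots,n\}$ and $a_+=\max(a,0)$. The logarithm $\log$ has base two. All constants in $O$, $\Omega$ and $\Theta$ are universal. For $M\ge2$, definition (1.1) and concavity in $\bar r$ give $1\le K\le2\bar r$. Moreover,

$$K\ge \bar r/100\quad\text{if }\bar r\le M^{0.99},\qquad K\ge M^{0.99}/\log M\quad\text{otherwise}.\tag{1.2}$$

## 2 Spiking Neural Networks

### 2.1 The Neuron Model

A *spike train* is a subset of $(0,\infty)$ that has finitely many points in every bounded interval. Given $d$ input spike trains, let $\tau_1<\tau_2<\dots$ enumerate their union, and put $\tau_0=0$. We call the index $t$ of $\tau_t$ a *tick*. Neurons can spike only at ticks. We therefore identify the spike train of a neuron with a set of ticks, called a *line*, and with the indicator sequence of this set.

Fix a memory coefficient $h\in(0,\infty]$ and let $\lambda_t=e^{-(\tau_t-\tau_{t-1})/h}\in(0,1]$. A neuron with weights $w\in\mathbb R^p$ and presynaptic lines $x(t)\in\{0,1\}^p$ has potential $u$ and output $y$ given by $v(0)=0$ and

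$$u(t)=\big(\lambda_tv(t-1)+\langle w,x(t)\rangle\big)_+,\qquad y(t)=\mathbb 1\{u(t)>1\},\qquad v(t)=u(t)\,(1-y(t)).\tag{2.1}$$

This is equation (2.1) of [HTKS], evaluated at the ticks. The neuron is *leaky* if $h<\infty$.

### 2.2 Feedforward SNNs

The class $\operatorname{SNN}_h(L,\mathbf p,s)$ consists of the networks with layers $0,\dots,L$ of widths $\mathbf p=(p_0,\dots,p_L)$ and at most $s$ non-zero weights. Layer $0$ holds the inputs. Every other neuron reads only the preceding layer, and there are no biases. The number of neurons is $\|\mathbf p\|_1$.

A network *represents* a function if the two agree on all input spike trains. For a class $\mathbb F$, let $L^*(\mathbb F)$ be the maximum over $F\in\mathbb F$ of the least depth of an SNN that represents $F$. Define $N^*(\mathbb F)$ for neurons and $s^*(\mathbb F)$ for non-zero weights in the same way. Lower bounds on these quantities thus apply even if the architecture depends on $F$.

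## 3 Optimal Representation of Functions of Spike Trains

At each tick the inputs show a letter from $A=\{0,1\}^d\setminus\{0\}$. The functions considered in [HTKS] are input-dominated, causal and invariant under monotone changes of time. Equivalently, they spike only at ticks, and the output at a tick depends only on the word read so far. We state their function classes in these terms.

### 3.1 Single-Input Representation

Let $d=1$, and let $S$ range over the subsets of $[m]$ with $|S|\le r$. The class $\mathbb F_{\rm fin}(m,r)$ consists of the functions that spike exactly at the ticks in $S$. The functions in $\mathbb F_{\rm per}(m,r)$ spike exactly at the ticks in $S+\{0,m,2m,\dots\}$.

**Theorem 3.1 (Single-input representation).** *Let $m\ge2$, $r\in[m]$ and $K=K(m,r)$.*

*(i) For $h\in(0,\infty]$, there are $L,\mathbf p,s$ with*
$$L\le\log m+O(1),\qquad\|\mathbf p\|_1=O(\log m+\sqrt K),\qquad s=O(\log m+K)$$
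*such that every $F\in\mathbb F_{\rm fin}(m,r)$ is represented in $\operatorname{SNN}_h(L,\mathbf p,s)$. If $m$ is a power of two, the same holds for $\mathbb F_{\rm per}(m,r)$.*

*(ii) For $h=\infty$, one can take*
$$L=O(1),\qquad\|\mathbf p\|_1=O(\sqrt K),\qquad s=O(K),$$
*for both classes and every $m$.*

None of these bounds can be improved.

**Theorem 3.2 (Single-input lower bounds).** *Let $m\ge2$, $r\in[m]$, and let $\mathbb F$ be $\mathbb F_{\rm fin}(m,r)$ or $\mathbb F_{\rm per}(m,r)$. For every $h\in(0,\infty]$,*
$$N^*(\mathbb F)=\Omega(\sqrt K),\qquad s^*(\mathbb F)=\Omega(K).$$
*If $h<\infty$, then $L^*(\mathbb F)$, $N^*(\mathbb F)$ and $s^*(\mathbb F)$ are also at least $\log m$. If $h<\infty$ and $m$ is not a power of two, some function in $\mathbb F_{\rm per}(m,1)$ is represented by no SNN.*

We add three comments.

1. Both ends of the sparsity range improve on [HTKS, Theorem 3.3]. For $r=m$, we need $\sqrt{m/\log m}$ neurons and $m/\log m$ weights, up to constants. For $r\le\log m$, we need $O(\log m)$ neurons and weights in place of $O(\sqrt m)$.
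2. The cases $h<\infty$ and $h=\infty$ differ in the required depth and in the attainable periods. Comment (i) after [HTKS, Theorem 3.4] says that finite $h$ is at least as expressive as $h=\infty$. This does not extend to exact representation on all spike trains.
3. The networks in part (i) have integer weights and do not depend on $h$. Their weights can be polynomially large in $m$, which allows each of them to store about $\log m$ bits.

### 3.2 Multiple-Input Representation

Let $d\ge2$, let $A^{\le m}$ be the set of non-empty words of length at most $m$, and put $M=|A^{\le m}|$. The *window* at tick $t$ is the word formed by the last $\min(t,m)$ letters. An $m$-Markovian function spikes exactly when the window lies in a given set $S\subseteq A^{\le m}$.

Such a function belongs to $\mathbb F_{\rm mm}(d,m,r)$ if at most $r$ words of $A^{\le m}$ have a prefix in $S$, where a word counts as its own prefix. This condition implies $|S|\le r$. For $S\subseteq A^m$, it is equivalent to $|S|\le r$. For $r=2^{dm}$, it always holds.

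**Theorem 3.3 (Multiple-input representation).** *Let $d\ge2$, $m,r,c\in\mathbb N$, $h\in(0,\infty]$ and $K=K(M,r)$. There are $L,\mathbf p,s$ with*
$$L\le\log m+O(c),\qquad\|\mathbf p\|_1=O\big(cdm^{1+1/c}+\sqrt K\big),\qquad s=O\big(cdm^{1+1/c}+dm\sqrt K+K\big)$$
*such that every $F\in\mathbb F_{\rm mm}(d,m,r)$ is represented in $\operatorname{SNN}_h(L,\mathbf p,s)$. For $h=\infty$, one can take $L=O(c)$.*

**Theorem 3.4 (Multiple-input lower bounds).** *For $d\ge2$, $h\in(0,\infty]$ and $\mathbb F=\mathbb F_{\rm mm}(d,m,r)$, we have $N^*(\mathbb F)=\Omega(\sqrt K)$ and $s^*(\mathbb F)=\Omega(K)$. If $h<\infty$, then $L^*(\mathbb F)\ge\log m$.*

Two choices of $c$ are of interest.

1. Take $c=1$. Since $K\le2r$, all three bounds are at least as good as those of [HTKS, Theorem 3.6]. The depth is optimal up to an additive constant. By (1.2), the numbers of neurons and weights are also of optimal order when $r\ge d^2m^4$.
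2. Take $c=\lceil\log 2m\rceil$. The depth remains $O(\log 2m)$, and the first term in each size bound becomes $O(dm\log2m)$. Hence $N^*=\Theta(\sqrt K)$ and $s^*=\Theta(K)$ for all $r\ge(dm\log2m)^2$.

### 3.3 The Leading Constant

**Theorem 3.5 (Asymptotic number of neurons).** *Let either $\mathbb F=\mathbb F_{\rm fin}(m,m)$ and $h\in(0,\infty)$, or $\mathbb F=\mathbb F_{\rm mm}(d,m,2^{dm})$ with $d\ge2$ and $h\in(0,\infty]$. As $M\to\infty$,*
$$N^*(\mathbb F)=(1+o(1))\sqrt{8M/\log M}.$$

For one input and $h=\infty$, the upper bound remains valid, but we do not know whether its constant is optimal.

## 4 Efficiently Representable Building Blocks

The lemmas in this section are proved in Appendix A. They hold for all $h\in(0,\infty]$ and all spike times. The *size* of a network is its number of neurons plus its number of non-zero weights.

### 4.1 Functions of Bounded Size

A neuron with even integer weights always has $v(t)=0$, because its potential is either $0$ or at least $2$. It therefore has no memory. In particular, the weight $2$ copies a line to the next layer, and weights $2$ from several lines give their union.

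We keep a copy of the *clock* $D$, the line of all ticks, in every hidden layer. It serves as a bias. For integers $c_0,c_1,\dots$, the weights $2c_0$ from $D$ and $2c_i$ from $x_i$ produce the line $\mathbb 1\{c_0+\sum_ic_ix_i\ge1\}$. We call such a neuron a *gate*. Any Boolean function of boundedly many lines can be computed by boundedly many gates.

Copies through a bounded number of layers change our bounds only by constant factors, and we mostly leave them implicit.

**Lemma 4.1.** *The following functions of lines $X,W$ are computed by SNNs of bounded size.*

- $\mathrm{EVEN}(X)$ *keeps every second spike of $X$. A single neuron suffices.*
- $\mathrm{DELAY}(X,W)$ *keeps those spikes of $W$ for which the preceding spike of $W$ exists and lies in $X$.*
- $\mathrm{FIRST}(X)$ *keeps the first spike of $X$.*
- $\mathrm{PAR}(X)$ *contains the ticks $t$ for which $|X\cap[t]|$ is odd.*
- $\mathrm{HOLD}(X,W)$ *contains the ticks $t$ for which the last element of $W\cap[t]$ exists and lies in $X$.*

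### 4.2 Counters and Memory

**Lemma 4.2 (Binary counter).** *The $k$ binary digits of $t\bmod2^k$ can be computed with depth $k+O(1)$ and size $O(k^2)$. For $h=\infty$, depth $O(1)$ and size $O(k)$ suffice. With $O(1)$ further layers of size $O(2^k)$, one obtains all phase lines $\Phi_\varphi=\{t:t\equiv\varphi\bmod2^k\}$.*

The quadratic size is too large for very sparse functions. The next lemma distinguishes the residues at linear cost.

**Lemma 4.3 (Time stamps).** *Let $n$ be sufficiently large and $k=\lceil\log(n+4)\rceil$. There is a single-input SNN of depth $n+O(1)$ and size $O(n)$ whose last layer contains lines $\beta=(\beta_0,\dots,\beta_{n-1})$ and pairwise disjoint lines $Y_k,\dots,Y_{n-1}$ such that:*

*(i) $\beta(t)=\beta(t')$ if and only if $t\equiv t'\bmod2^n$;*

*(ii) $\beta_j=\mathrm{PAR}(Y_j)$ for $k\le j<n$.*

**Lemma 4.4 (Memory).** *Let $x_1,\dots,x_d$ be the input lines, with $x_i(t)=0$ for $t\le0$. For every $c\in\mathbb N$, the $dm$ lines $t\mapsto x_i(t-j)$, $0\le j<m$, can be computed in one common layer with depth $\log m+O(c)$ and size $O(cdm^{1+1/c})$. For $h=\infty$, depth $O(c)$ suffices.*

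### 4.3 Table Lookup

A *number carried by $n$ lines* is a sequence $X=c_0+\sum_{i=1}^nc_ix_i$ with integer coefficients, where the lines $x_i$ lie in one layer. One gate can compare two such numbers. The *unary code* of an integer sequence $Z$ with finite range consists of the lines $\mathbb 1\{Z\ge z\}$. We use two observations.

- **(U1)** Every integer-valued function of $Z$ is a number carried by the unary code of $Z$, by telescoping. It is also carried by the indicators $\mathbb 1\{Z=z\}$. Thus the threshold of a gate may depend arbitrarily on $Z$.
- **(U2)** Suppose that $Z$ and $Z'$ take $a$ and $b$ values and are given in unary. Any Boolean function of $(Z,Z')$ can be computed in two layers of size $O(ab)$. Indeed, each indicator $\mathbb 1\{Z=z,Z'=z'\}$ is a gate with at most five weights, and we take a union of these.

The following networks consist of gates only. They are therefore correct at every tick at which $X$ lies in the stated range, regardless of the other ticks.

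**Lemma 4.5 (Step functions).** *Let $X\in[M]$ be carried by $n$ lines. Let $\gamma:[M]\to[Q]$ be constant on each of $J$ intervals that partition $[M]$. The unary code of $\gamma(X)$ can be computed in three layers with $O(n+Q+\sqrt J)$ neurons and $O(J+(n+Q)\sqrt J)$ weights.*

**Lemma 4.6 (Division).** *Let $X\in\{0,\dots,M\}$ be carried by $n$ lines, and let $\Lambda\in\mathbb N$. Three layers with $O(n+M^{1/3})$ neurons and $O(nM^{1/3}+M^{2/3})$ weights produce lines that carry $\lfloor X/\Lambda\rfloor$ and $X\bmod\Lambda$.*

**Proposition 4.7 (Lookup).** *Let $X\in[M]$ be carried by $n$ lines, where $M\ge2$. Let $S\subseteq[M]$ satisfy $|S|\le r$, and put $K=K(M,r)$. The line $\mathbb 1\{X\in S\}$ can be computed in $O(1)$ layers with $O(n+\sqrt K)$ neurons and $O(K+n\sqrt K)$ weights.*

*Proof.* We may assume $r\le M$. If $r\le M^{0.99}$, apply Lemma 4.5 with $Q=2$ and $J\le2r+1$. By (1.2), $J=O(K)$.

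Now let $r>M^{0.99}$, so that $M^{1/3}=O(\sqrt K)$. Put
$$\nu=\frac Mr,\qquad\rho=\Big\lceil\frac{\log M}{100\log(2\nu)}\Big\rceil,\qquad\Lambda=\lceil\nu\rho\rceil.$$
Cut $[M]$ after every multiple of $\Lambda$ and after every $\rho$-th element of $S$. This gives at most $2r/\rho+1\le200K+1$ intervals. Each has length at most $\Lambda$ and contains at most $\rho$ elements of $S$.

The *pattern* of an interval $I$ is the set of residues of $S\cap I$ modulo $\Lambda$. A point $x\in I$ lies in $S$ if and only if $x\bmod\Lambda$ belongs to this pattern. We have
$$\Lambda\le2\nu\rho\le(2\nu)^\rho\le2\nu M^{0.01}\le2M^{0.02}.$$
Hence the number $Q$ of possible patterns satisfies
$$Q\le(e\Lambda/\rho)^\rho\le(2e\nu)^\rho\le(2\nu)^{2.5\rho}=O(M^{0.05}).$$

Enumerate the patterns. Lemma 4.5 gives the unary code of the pattern of the interval containing $X$. Lemma 4.6 and $\Lambda$ further gates give the unary code of $X\bmod\Lambda$. We combine the two by (U2), at size $O(Q\Lambda)=O(M^{0.07})$. Each of these steps obeys the stated bounds. ∎

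## 5 Proofs for Main Results

In all constructions, only a bounded number of layers depend on $F$. Padding these layers with inactive neurons gives one architecture for the whole class, at the cost of a constant factor.

### 5.1 Proof of the Multiple-Input Representation Theorem

*Proof of Theorem 3.3.* Apply Lemma 4.4 and consider the number
$$X(t)=\sum_{j=0}^{m-1}(2^d-1)^j\sum_{i=1}^d2^{i-1}x_i(t-j),\tag{5.1}$$
which is carried by $dm$ lines. The inner sum lies in $[2^d-1]$ if $t-j\ge1$, and it vanishes otherwise. Thus $X(t)$ is the value of the window in the base-$(2^d-1)$ numeral system with digits $1,\dots,2^d-1$. This system maps $A^{\le m}$ bijectively onto $[M]$. Proposition 4.7, applied with $n=dm$ to the image of $S$, completes the proof. ∎

### 5.2 Proof of the Single-Input Representation Theorem

*Proof of Theorem 3.1(i).* Put $n=\lceil\log(m+1)\rceil$ in the finite case and $n=\log m$ in the periodic case. If $n$ is bounded, Lemma 4.2 can replace Lemma 4.3 in Steps 1 and 2 below, and the resulting network has bounded size. We therefore assume that $n$ is large. By (1.2), $K=\Omega(\min(r,n^2))$.

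*Step 1: Reduction to a lookup.* Compute the time stamps of Lemma 4.3 and put $X=1+\sum_j2^j\beta_j\in[2^n]$. Let $S'=\{X(t):t\in S\}$. The line $\{X\in S'\}$ equals $S+\{0,2^n,2\cdot2^n,\dots\}$, which is the desired output in the periodic case.

In the finite case, we remove from it the line
$$\{t:t>m\}=\mathrm{PAR}\big(\mathrm{FIRST}(\{t:X(t)=X(m+1)\})\big).\tag{5.2}$$
This identity holds because $m+1\le2^n$, and it costs size $O(n)$. It remains to compute $\mathbb 1\{X\in S'\}$ in boundedly many layers.

*Step 2: The case $r>n^2$.* Here $n=O(\sqrt K)$ and $K(2^n,r)\le2K$. Proposition 4.7 gives $O(\sqrt K)$ neurons and $O(K)$ weights.

From now on, let $r\le n^2$. Then $r=O(K)$, so it suffices to use $O(n)$ neurons and $O(n+r)$ weights.

*Step 3: A short key.* Let $k$ be as in Lemma 4.3 and $\kappa=\lceil4\log n\rceil$. For $g_k,\dots,g_{n-1}\in\{0,1\}^\kappa$, define the key
$$(\beta_0,\dots,\beta_{k-1},G),\qquad G=\sum_{j=k}^{n-1}\beta_jg_j\bmod2.$$
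If the $g_j$ are independent and uniform, two different stamps have the same key with probability at most $2^{-\kappa}\le n^{-4}$. Since $S$ contains fewer than $n^4$ pairs, we can fix the $g_j$ so that its elements have distinct keys.

The $Y_j$ are disjoint, so the $i$-th bit of $G$ is $\mathrm{PAR}$ of the union of the $Y_j$ with $g_{j,i}=1$. To compute these $\kappa$ unions, split $[\kappa]$ into $O(1)$ groups of at most $\frac12\log n$ coordinates. For each group and each of its at most $\sqrt n$ bit patterns, one neuron collects the $Y_j$ for which $g_j$ has that pattern. This takes at most $n$ weights per group. Each required union is a union of at most $\sqrt n$ of these neurons.

The total size is $O(n+\kappa\sqrt n)=O(n)$. Read in binary, the key is a number $V$ carried by $O(\log n)$ lines.

*Step 4: Buckets.* Let $a=\lceil\sqrt n\rceil$ and $b=\lceil r/n\rceil\le n$. Partition the range of $V$ into $a^2$ possibly empty intervals, called buckets, each containing at most $b$ keys of elements of $S$. Index them lexicographically by $[a]^2$, and let $Z=(Z_1,Z_2)$ be the index of the bucket containing $V$.

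A layer of $a$ gates gives the unary code of $Z_1$. By (U1), a second layer of $a$ gates gives that of $Z_2$. A third layer gives the $a^2$ indicators $\mathbb 1\{Z=z\}$, as in (U2). The size is $O(a\log n+a^2)=O(n)$.

*Step 5: Comparison.* Let $\chi_{z,1},\dots,\chi_{z,b}$ be the values $X(t)$ for those $t\in S$ whose key lies in bucket $z$, padded with zeros. By (U1), the $2b$ lines
$$y_j=\mathbb 1\{X\ge\chi_{Z,j}\},\qquad y_j'=\mathbb 1\{X\ge\chi_{Z,j}+1\}$$
are gates with $O(n)$ weights each. A final gate tests whether $\sum_j(y_j-y_j')\ge1$.

If this gate fires, then $X\in S'$, because $X\neq0$. Conversely, $X$ determines the key, so every $X\in S'$ occurs in the list of its own bucket. This step uses $O(n)$ neurons and $O(bn)=O(n+r)$ weights. ∎

*Proof of Theorem 3.1(ii).* We first treat finite functions. If $r>m^{0.99}$, repeat Steps 1 and 2 with the bounded-depth counter of Lemma 4.2 as the time stamp. Since $n=O(\sqrt K)$, this gives the claim. Otherwise $r=O(K)$, and we use the following construction.

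For $T\ge2$, a neuron with weight $1/(T-1)$ from the clock fires exactly at the multiples of $T$. By applying FIRST, we obtain every singleton line $\{T\}$ at bounded size, including $\{1\}=\mathrm{FIRST}(D)$. The same holds for $[m]=\mathrm{PAR}(\{1\}\cup\{m+1\})$.

Split $S$ into at most $a=\lceil\sqrt r\rceil$ consecutive non-empty groups with at most $a$ elements each. Let $t_{i1}<t_{i2}<\dots$ be the elements of group $i$, and let $\eta=1/(m+1)$. For each $j\in[a]$, take a neuron with weight $\eta$ from the line $[m]$. Choose its weights from the lines $\{t_{i1}\}$, successively in $i$, so that
$$u(t_{i1})=\begin{cases}1+\eta/2-\eta\,(t_{ij}-t_{i1})&\text{if }t_{ij}\text{ exists},\\0&\text{otherwise.}\end{cases}$$
This is possible because the potentials do not depend on the spike times when $h=\infty$.

After tick $t_{i1}$, the potential rises by $\eta$ per tick and first exceeds $1$ at $t_{ij}$, if this tick exists. Starting from zero, the weight $\eta$ alone contributes at most $m\eta<1$, so there are no other spikes. The union of the $a$ neurons is therefore $S$. The network has bounded depth, $O(\sqrt r)$ neurons and $O(r)$ weights.

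For a periodic function, compute $R=\{m,2m,\dots\}$ with one neuron. In parallel, copy the input and feed it into the network for the finite function with set $S\setminus\{m\}$. Give each non-input neuron of that network, with weight vector $w$, an additional weight $-1-\|w\|_1$ from a copy of $R$. At every tick in $R$, all its potentials become zero, and it starts afresh. Finally, add $R$ to the output if $m\in S$. ∎

### 5.3 Proof of the Lower Bounds

We use two lemmas, which are proved in Appendix B. The *trace* of a network is the set of words in $A^{\le m}$ at whose last letter it spikes, when the letters arrive at times $1,2,\dots$.

**Lemma 5.1 (Counting).** *Let $h\in(0,\infty]$ and $M\ge2$.*

*(i) For $1\le s\le M$, the SNNs with at most $s$ non-zero weights have at most $M^{O(s)}$ traces.*

*(ii) Let $H=2mM$. The SNNs with a fixed width vector $\mathbf p$ satisfying $\|\mathbf p\|_1\le H$ have at most $\prod_{\ell}(2eH/p_{\ell-1})^{p_{\ell-1}p_\ell}$ traces.*

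*(iii) Let $d=1$ and $h<\infty$. Then the bound in (ii) holds with $H=2m$ for the number of functions in $\mathbb F_{\rm fin}(m,m)$ that these SNNs represent.*

**Lemma 5.2 (Eventual periodicity).** *Let $h<\infty$, and let an SNN of depth $L$ receive the same letter at equally spaced times. If the spacing is large enough, its output satisfies $y(t+2^L)=y(t)$ for all $t\ge2^L$.*

*Proof of Theorems 3.2 and 3.4.* Put $M_0=m$ if $d=1$, and $M_0=|A|^m\ge2M/3$ if $d\ge2$. Let $r_0=\min(r,M_0)$. The class contains $\sum_{k\le r_0}\binom{M_0}k$ functions that require different traces. For $d\ge2$, these are given by the sets $S\subseteq A^m$ with $|S|\le r_0$. The logarithm of this number is at least
$$\max\Big(r_0,\;r_0\log\frac{M_0}{r_0}\Big)\ge\frac{r_0}2\log\frac{2M_0}{r_0}=\Omega(K\log M).$$
Lemma 5.1(i) shows that $s^*>M$ or $s^*=\Omega(K)$. Since $K\le2M$, we have $s^*=\Omega(K)$ in both cases.

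For a network with $N$ neurons,
$$\sum_\ell p_{\ell-1}p_\ell\le\Big(\sum_{\ell\text{ even}}p_\ell\Big)\Big(\sum_{\ell\text{ odd}}p_\ell\Big)\le\frac{N^2}4.\tag{5.3}$$
Hence $N^*\ge2\sqrt{s^*}=\Omega(\sqrt K)$.

Now let $h<\infty$. We apply Lemma 5.2 to three functions of sparsity one.

- The finite function with $S=\{m\}$ spikes only at tick $m$. This forces $2^L>m$.
- The periodic function with $S=\{m\}$ spikes exactly at the multiples of $m$. This forces $m$ to divide $2^L$.
- Let $S$ consist of one letter repeated $m$ times. On the corresponding constant input, the Markovian function spikes exactly at the ticks $t\ge m$. This forces $2^L\ge m$.

Finally, a network that ever spikes has a neuron and a non-zero weight in each of its $L$ layers. ∎

### 5.4 Proof of the Leading Constant

*Proof of Theorem 3.5.* *Step 1: Lower bound.* Suppose that $N\le3\sqrt{M/\log M}$ neurons suffice for all $2^M$ functions in the class. There are at most $2^N$ width vectors. By Lemma 5.1(iii) for $d=1$, and by Lemma 5.1(ii) for $d\ge2$, one of them satisfies
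$$M\le N+\sum_\ell p_{\ell-1}p_\ell\log(2eH/p_{\ell-1}).$$
In both cases $H=O(M\log M)$.

The terms with $p_{\ell-1}\le\sqrt M/\log^2M$ sum to $O(N\sqrt M/\log M)=o(M)$. In all other terms, the logarithm is at most $(\frac12+o(1))\log M$. By (5.3), we obtain $(1-o(1))M\le(\frac18+o(1))N^2\log M$. This is the lower bound.

*Step 2: Reduction of the upper bound.* For $d\ge2$, use (5.1) and Lemma 4.4 with $c=1$. For $d=1$, use the binary counter with $\lceil\log(m+1)\rceil$ digits, whose value equals $t$ for $t\le m$. Remove the later ticks as in (5.2). Both constructions take $O(\log^2M)$ neurons.

It remains to compute $\mathbb 1\{X\in S\}$ for a set $S\subseteq[M]$ and a number $X\in[M]$ carried by $O(\log M)$ lines. Put
$$k=\lfloor\tfrac12\log M-4\log\log M\rfloor,\qquad Q=2^k,\qquad a=\lceil\sqrt{M/k}\,\rceil.$$
Write $X-1=(ia+j)k+l$ with $0\le i,j<a$ and $0\le l<k$. Let $\gamma_{ij}\in\{0,\dots,Q-1\}$ be the integer whose $l$-th binary digit indicates whether $(ia+j)k+l+1\in S$.

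*Step 3: Balancing the increments.* Let $\mu_0,\dots,\mu_{a-1}$ be independent and uniform on $\{0,\dots,Q-1\}$. Define
$$\tilde\gamma_{ij}=(\gamma_{ij}+\mu_j)\bmod Q,\qquad\delta_{ij}=\tilde\gamma_{ij}-\tilde\gamma_{i,j-1},\qquad\tilde\gamma_{i,-1}:=0.$$
Fix $i$. For $j\ge1$ and $|z|<Q$, the event $\delta_{ij}=z$ has probability $\pi_z=(Q-|z|)/Q^2\le1/Q$. These events are independent among the even $j$, and also among the odd $j$.

Let $\varepsilon=1/\log M$. By Bernstein's inequality, each of the two counts exceeds its mean by more than $\varepsilon a/Q$ with probability at most
$$\exp\big(-\varepsilon^2a/(3Q)\big)\le\exp\big(-\tfrac13\log^{3/2}M\big).$$
There are at most $4aQ\le4M$ such counts. For large $M$, we can therefore fix the $\mu_j$ so that, for every $i$ and $z$, at most
$$n_z:=\lceil a\pi_z+2\varepsilon a/Q\rceil+1$$
indices $j\in\{0,\dots,a-1\}$ have $\delta_{ij}=z$. Moreover, $\sum_zn_z\le a+4\varepsilon a+4Q=(1+o(1))a$.

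*Step 4: The two wide layers.* The first layer computes the unary code of $i$ with $a$ gates. The second layer contains $n_z$ gates of *type* $z$ for each $z$. By (U1), their thresholds may depend on $i$.

For each $i$, assign to every $j'\in\{0,\dots,a-1\}$ its own gate of type $\delta_{ij'}$, and let this gate test $X-1\ge(ia+j')k$. The unassigned gates test $X>M$ and stay silent. The types of the gates that fire then sum to
$$\sum_{j'\le j}\delta_{ij'}=\tilde\gamma_{ij}.$$
A third layer of $Q$ gates computes the unary code of $\tilde\gamma_{ij}$. Neither wide layer is copied any further.

*Step 5: Decoding.* In parallel, two applications of Lemma 4.6 give the numbers $j$ and $l$. Lemma 4.5, with $J=a$, gives the unary code of $\mu_j$. One more layer gives the unary codes of $\tilde\gamma_{ij}-\mu_j$ and of $l$. These two quantities determine the output, which we compute by (U2).

Outside the two wide layers, including all copies, we have used
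$$O(M^{1/3}+\sqrt a+Qk)=O(\sqrt M/\log^3M)=o(a)$$
neurons. The total is $(2+o(1))a=(1+o(1))\sqrt{8M/\log M}$. ∎

## Appendix A: Explicit Constructions for the Building Blocks

*Proof of Lemma 4.1.* A neuron with weight $1$ from $X$ reaches potential $1$ at the first spike of $X$ and does not fire. Its potential stays positive, so it fires at the second spike and returns to zero. This gives EVEN.

Next, let $W,U,R$ be disjoint lines. Suppose that their spikes, in temporal order, form a concatenation of blocks $WUR$, $UR$ and $R$, of which the last may be unfinished. Let $\mathrm{LATCH}(W,U,R)$ be the neuron with weights $1,1,-1$. Every spike of $R$ sets its potential to zero. Hence it fires exactly at those spikes of $U$ that are preceded by a spike of $W$ in the same block.

Given any line $W$, two rounds of EVEN and set differences split it into four lines $W_\varphi$, according to the index $\varphi$ of a spike modulo four. Then
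$$\mathrm{DELAY}(X,W)=\bigcup_{\varphi\bmod4}\mathrm{LATCH}(X\cap W_\varphi,W_{\varphi+1},W_{\varphi+2}),\qquad\mathrm{FIRST}(X)=X\setminus\mathrm{DELAY}(X,X).$$

A tick $t\in X$ lies in $\mathrm{PAR}(X)$ if and only if $t\notin\mathrm{EVEN}(X)$. For $t\notin X$, we use $|X\cap[t]|=t-|(D\setminus X)\cap[t]|$. It shows that $t\in\mathrm{PAR}(X)$ if and only if $t$ lies in exactly one of $\mathrm{EVEN}(D)$ and $\mathrm{EVEN}(D\setminus X)$. Thus PAR has bounded size.

Finally, the symmetric difference of $X\cap W$ and $\mathrm{DELAY}(X,W)$ marks the ticks at which $\mathrm{HOLD}(X,W)$ changes its value. Applying PAR to it gives HOLD. ∎

*Proof of Lemma 4.2.* Applying EVEN $j$ times to the clock gives the line $D_j$ of multiples of $2^j$. The $j$-th binary digit of $t$ is $\mathrm{PAR}(D_j)$. Copying $D_0,\dots,D_{k-1}$ to a common layer costs size $O(k^2)$. For $h=\infty$ and $j\ge1$, the line $D_j$ is produced directly by the weight $1/(2^j-1)$ from the clock.

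For the phase lines, split the digits into two halves and compute the indicators of all values of each half. Each phase line is the intersection of two such indicators. The size is $O(k2^{k/2}+2^k)=O(2^k)$. ∎

*Proof of Lemma 4.3.* Let $q=2^k=O(n)$. We use Lemma 4.2 to compute the phase lines $\Phi_\varphi$ modulo $q$ and the phase lines $\Psi_\varphi$ modulo four. This takes depth $k+O(1)$ and size $O(n)$. We keep copying $\Phi_0$ and the four lines $\Psi_\varphi$.

Put $\varphi_j=j-k+2$, so that $2\le\varphi_j\le q-2$ for $k\le j<n$. Start with $C_k=\Phi_1$, $U_k=\Phi_2$ and $B_k=Y_{k-1}=\emptyset$. For $j=k,\dots,n-1$, one new layer computes
$$\begin{aligned}C_{j+1}&=\mathrm{EVEN}(C_j),&U_{j+1}&=\mathrm{LATCH}(U_j,\Psi_{\varphi_j+1},\Psi_{\varphi_j+2}),\\ Y_j&=\mathrm{LATCH}(C_j,U_j,\Phi_0),&B_{j+1}&=B_j\cup Y_{j-1}.\end{aligned}$$
Each of these layers has bounded size.

By induction, $U_j=\Phi_{\varphi_j}$ and $C_j=\{t\ge1:t\equiv1-q\bmod2^j\}\subseteq\Phi_1$. The latch for $Y_j$ moves each spike of $C_j$ from position $1$ to position $\varphi_j$ within its block of $q$ ticks. Therefore
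$$Y_j=\{t\ge1:t\equiv\varphi_j-q\bmod2^j\}\subseteq\Phi_{\varphi_j}.$$
In particular, the $Y_j$ are pairwise disjoint. One more layer yields $B=B_n\cup Y_{n-1}=\bigcup_jY_j$, at depth $n+O(1)$.

Attach a second $k$-digit counter, with its phase lines, to the clock so that it ends in this same layer. Its size is $O(n)$. We then recover all lines $Y_j=B\cap\Phi_{\varphi_j}$ in a common layer. Let $\beta_0,\dots,\beta_{k-1}$ be the digits of the second counter, and let $\beta_j=\mathrm{PAR}(Y_j)$ for $j\ge k$.

Any $2^j$ consecutive ticks contain exactly one element of $Y_j$. Together with the same property of the binary digits, this gives
$$\beta_j(t+2^j)=1-\beta_j(t)\qquad\text{for all }t\ge1\text{ and }0\le j<n.$$
Hence $\beta$ has period $2^n$. If $t\not\equiv t'\bmod2^n$, then $t-t'$ is an odd multiple of $2^j$ for some $j<n$, and so $\beta_j(t)\ne\beta_j(t')$. ∎

*Proof of Lemma 4.4.* Let $k=\max(1,\lceil\log m\rceil)$ and $q=2^k\le2m$. Compute the clock, then the digits and phase lines modulo $q$, while copying the inputs. Put $z_{i,\varphi}=\mathrm{HOLD}(x_i,\Phi_\varphi)$, with the second index taken modulo $q$. This has size $O(dm)$, and
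$$x_i(t-j)=z_{i,t-j}(t)\qquad\text{for }0\le j<q.$$

It remains to rotate the second index by $t$, which we do with a barrel shifter. Split the digits into $c$ groups of at most $\lceil k/c\rceil$ digits. This writes $t\equiv e_1(t)+\dots+e_c(t)\bmod q$, where each $e_\nu$ takes at most $4m^{1/c}$ values.

Let $z^{(0)}=z$ and $z^{(\nu)}_{i,\varphi}=z^{(\nu-1)}_{i,\varphi+e_\nu}$. The latter line is the union over $e$ of the intersections $z^{(\nu-1)}_{i,\varphi+e}\cap\{e_\nu=e\}$. Each stage therefore has bounded depth and size $O(dm^{1+1/c})$, including the indicators $\{e_\nu=e\}$. The lines $z^{(c)}_{i,-j}$ are the required outputs. ∎

*Proof of Lemma 4.5.* Let $a=\lceil\sqrt J\rceil$. Group the intervals into at most $a$ consecutive rows of at most $a$ intervals each. The first layer computes the unary code of the index $Z$ of the row containing $X$.

List the intervals of row $i$ in order of non-decreasing value of $\gamma$, and append empty intervals until there are $a$ of them. Denote them by $[\alpha_{ij},\omega_{ij})$, $j\in[a]$. By (U1), the second layer can compute
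$$y_j=\mathbb 1\{X\ge\alpha_{Zj}\},\qquad y_j'=\mathbb 1\{X\ge\omega_{Zj}\}.$$
It also copies the code of $Z$. The number $\Pi=\sum_jj(y_j-y_j')$ is the position in the list of the interval containing $X$.

Let $\theta_z(i)$ be the number of non-empty intervals in row $i$ on which $\gamma<z$. Because of the ordering, $\gamma(X)\ge z$ holds if and only if $\Pi>\theta_z(Z)$. By (U1), this is one gate for each $z\in[Q]$. The three layers use $O(an)$, $O(a(n+a))$ and $O(aQ)$ weights, respectively. ∎

*Proof of Lemma 4.6.* Let $g=\lfloor M^{1/3}\rfloor+1$ and $X_3=X<\Lambda g^3$. For $i=2,1,0$, use one layer of gates to form
$$q_i=\sum_{z=1}^{g-1}\mathbb 1\{X_{i+1}\ge z\Lambda g^i\},\qquad X_i=X_{i+1}-\Lambda g^iq_i,$$
and copy all earlier lines. By induction, $0\le X_i<\Lambda g^i$. Thus $X_0=X\bmod\Lambda$ and $\sum_ig^iq_i=\lfloor X/\Lambda\rfloor$. Each layer has $O(n+g)$ neurons and $O(g(n+g))$ weights. ∎

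## Appendix B: Expressivity Bounds for SNNs

We begin with two observations.

**Sign vectors.** Let $g(H,k)$ be the largest number of sign vectors in $\{-,0,+\}^H$ that $H$ affine functions on $\mathbb R^k$ can attain. A new function splits only the cells that meet its zero hyperplane, and it splits each into at most three parts. Hence $g(H,k)\le g(H-1,k)+2g(H-1,k-1)$, which gives $g(H,k)\le\sum_{i\le k}2^i\binom Hi$. Consequently,
$$g(H,k)\le(2H+1)^k,\qquad\text{and}\qquad g(H,k)\le(2eH/k)^k\quad\text{if }1\le k\le H.\tag{B.1}$$

**Large gaps.** Let $h<\infty$ and fix a network. The total input $\xi=\langle w,x(t)\rangle$ takes only finitely many values over all its neurons. Choose the ticks equally spaced and so far apart that $\lambda_t$ is smaller than every non-zero value of $|\xi|$ and $|1-\xi|$. Put $\sigma=\mathbb 1\{v(t-1)>0\}$ and $\sigma'=\mathbb 1\{v(t)>0\}$. Since $0\le v\le1$, recursion (2.1) reduces to
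$$(y(t),\sigma')=\begin{cases}(0,0),&\xi<0,\\(0,\sigma),&\xi=0,\\(0,1),&0<\xi<1,\\(\sigma,1-\sigma),&\xi=1,\\(1,0),&\xi>1.\end{cases}\tag{B.2}$$
Each neuron thus acts as an automaton with two states, whose rule does not involve the spacing.

*Proof of Lemma 5.1.* Consider a neuron with $k$ incoming weights, and suppose that its presynaptic lines are known on all words of $A^{\le m}$. Let $\lambda=e^{-1/h}$, and let $t_0$ be the last tick before $t$ with $v(t_0)=0$, allowing $t_0=0$. Unfolding (2.1) gives
$$u(t)=\Big(\Big\langle w,\sum_{t'=t_0+1}^t\lambda^{t-t'}x(t')\Big\rangle\Big)_+.$$
As the word and $t_0$ vary, at most $mM$ vectors occur in this inner product. By induction on $t$, comparing the inner products with $0$ and $1$ determines whether $u(t)=0$, $0<u(t)\le1$ or $u(t)>1$. The neuron therefore has at most $g(2mM,k)$ possible behaviours on $A^{\le m}$. Multiplying over the neurons, layer by layer, and using (B.1) proves (ii).

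For (i), delete all non-input neurons without a non-zero incoming weight, since they never fire. At most $s$ non-input neurons remain. Add isolated neurons until there are exactly $s$, and number them in topological order with the output last. If the output was deleted, use an isolated neuron as the output.

There are at most $(s+d+1)^{2s}$ ways to choose at most $s$ edges. By (B.1), each choice yields at most $(4mM+1)^s$ traces. Since $s,d,m\le M$, the total is $M^{O(s)}$.

For (iii), a network that represents a finite function must output its set $S$ also when the gaps are large. Thus $S$ is the output of the dynamics (B.2) on the first $m$ ticks. Given its presynaptic lines, the behaviour of a neuron under (B.2) is determined by the signs of the $2m$ affine functions $\langle w,x(t)\rangle$ and $\langle w,x(t)\rangle-1$. We conclude as for (ii). ∎

*Proof of Lemma 5.2.* Choose the spacing so that (B.2) holds. We show by induction that all lines in layer $\ell$ have period $2^\ell$ from tick $2^\ell$ onwards. For $\ell=0$, the input is constant.

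Assume the claim for $\ell$, and put $P=2^\ell$. A neuron in layer $\ell+1$ receives the same input on each block of ticks $jP,\dots,(j+1)P-1$ with $j\ge1$. Each such block acts on its state by the same map $\psi:\{0,1\}\to\{0,1\}$. Every such map satisfies $\psi\circ\psi\circ\psi=\psi$. Hence the states just before the ticks $2P$ and $4P$ agree, and the output has period $2P$ from tick $2P$ onwards. ∎
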